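\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\UFM}{UFM}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\mathcal V}
\newcommand{\D}{\mathcal D}

\begin{document}

\title{\bf Near-optimal Linear Treatment Rules under Demographic Parity in Polynomial Time for Concentrated Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximizing the value of a linear individualized treatment rule under demographic parity is a non-convex problem. It is usually replaced by convex proxies, which guarantee neither parity nor optimality. We show that the original problem can be solved to any fixed additive accuracy $\eps$, in both value and parity, in time polynomial in the number $p$ of covariates and in the number of protected groups. The output is one deterministic linear rule. We assume a randomized trial with bounded rewards, group probabilities bounded below, and a fixed number of intercept levels. The standardized covariates must satisfy a Poincar\'e inequality and have bounded projection densities, as all log-concave vectors do. No model is imposed on the reward or the sensitive attributes. For strongly log-concave covariates, and for independent covariates such as uniform ones, the dependence on $p$ is $p^{O(1/\eps^2)}$. This exponent is optimal among statistical query algorithms, even when the treatment effect is known. The factor that does not depend on $p$ is very large, so the result concerns complexity and not practical speed.
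\end{abstract}

\section{Introduction}

An individualized treatment rule (ITR) that allocates medical care or public benefits often has to be both transparent and fair. Linear rules meet the first requirement, since they amount to a published score and a cutoff. A common form of the second is demographic parity, which asks for equal treatment rates across sensitive groups. Cui et al.\ (2025) formulated the problem of maximizing value under this constraint. Because the problem is non-convex, they replaced parity by covariance-type proxies, and the value by the hinge criterion of outcome weighted learning (Zhao et al., 2012). They left open how to obtain an optimal fair rule without such replacements.

Existing methods do not settle this question for linear rules. Constraints on the first two moments of the score (Zafar et al., 2017; Olfat and Aswani, 2018) do not determine treatment rates, and relaxed constraints can return unfair classifiers (Lohaus et al., 2020). The optimality results of Zeng et al.\ (2024) and the calibration results of Song et al.\ (2026) concern unrestricted decision functions. The reduction of Agarwal et al.\ (2018) needs an optimization oracle and returns a random mixture of rules. Mixed-integer programs (Kitagawa and Tetenov, 2018; Viviano and Bradic, 2024) have no polynomial time guarantee. Some assumption on the covariates is needed, because even the unconstrained problem is NP-hard in general (Guruswami and Raghavendra, 2009).

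The closest algorithms have no fairness constraint and assume Gaussian covariates. Diakonikolas et al.\ (2021a) find a linear classifier within $\eps$ of the best, with dependence $p^{O(1/\eps^4)}$ on the dimension, and ask for $p^{O(1/\eps^2)}$. Tikhonov and Vasilyan (2026) reach that exponent up to at most logarithmic factors. For log-concave covariates, Zheng (2026) obtains a constant-factor approximation. The Gaussian algorithms discard directions that have little influence on the outcome. Under parity this step is invalid. Section 2.2 shows that the best fair rule may need a covariate that is independent of both the reward and the sensitive attributes, and that its value depends on the shape of that covariate's distribution.

We therefore construct a list of scores that reproduces the behavior of \emph{every} linear rule. Our contributions are the following.
\begin{itemize}
\item[(i)] Suppose that the covariates satisfy a Poincar\'e inequality and have bounded projection densities, that group probabilities are bounded below, and that the intercept has a fixed number of levels. For each fixed $\eps$, we compute the whole value--fairness frontier of linear rules to accuracy $\eps$ in polynomial time. The groups may overlap and their number may grow.
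\item[(ii)] Under two further conditions on a Stein kernel, the dependence on the dimension is $p^{O(1/\eps^2)}$. These conditions hold for strongly log-concave covariates and for the uniform covariates in the simulations of Cui et al.\ (2025).
\item[(iii)] For statistical query algorithms, parity alone forces the exponent $1/\eps^2$. This holds with Gaussian covariates, one three-valued attribute and a known reward function.
\end{itemize}

\section{Preliminaries}

\subsection{Linear individualized treatment rules}

We observe independent copies of $(X,S,A,R)$. Here $X\in\R^p$ with $p\ge2$ holds the covariates, $S$ holds the sensitive attributes, and $R\in[0,1]$ is the reward. The treatment $A\in\{-1,1\}$ is randomized with known probability $\pi=P(A=1)\in(0,1)$. Put $\pi_A=A\pi+(1-A)/2$ and $\Sgn(t)=2I(t>0)-1$. A rule $\D$ has value
\begin{equation}\label{value}
\V(\D)=E\Big[\frac{R\,I(A=\D)}{\pi_A}\Big]=E[R\mid A=-1]+E\Big[\frac{RA}{\pi_A}I(\D=1)\Big].
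\end{equation}

Partition the attribute space into cells $C_1,\dots,C_m$. Let $\mathcal B$ be a linear space of functions that are constant on each cell, and assume that it contains the constants. A \emph{linear rule} is
\[
\D(X,S)=\Sgn\{\beta\cdot X+b(S)\},\qquad \beta\in\R^p,\quad b\in\mathcal B.
\]
For categorical $S$, the affine functions $b$ give the linear class of Cui et al.\ (2025). The choice $m=1$ gives attribute-blind rules.

The protected groups are sets $B_1,\dots,B_M$ with $P(S\in B_k)\ge\alpha>0$. They may overlap, and $S$ may be continuous and multidimensional. The unfairness measure is
\[
\UFM(\D)=\max_{k,l}\big|P(\D=1\mid S\in B_k)-P(\D=1\mid S\in B_l)\big|.
\]
Our target is the frontier
\[
\V^*(c)=\sup\{\V(\D):\D\text{ linear},\ \UFM(\D)\le c\},\qquad 0\le c\le1.
\]
If the groups are the values of a categorical $S$, then $\V^*(0)$ is the optimal value of a linear rule subject to $\D\perp S$.

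\subsection{A motivating example}

Let $X_1$ be uniform on $[-1,1]$, let $R=I(A=\Sgn X_1)$, and let $X_2$ be independent of $(X_1,S,A,R)$. Write $P_2,P_3$ for the Legendre polynomials. Let $S\in\{-1,1\}^2$ satisfy
\[
P(S=s\mid X)=\tfrac14\big\{1+\tfrac12s_1P_2(X_1)+\tfrac12s_2P_3(X_1)\big\}.
\]
Consider attribute-blind linear rules. Since $E(X\mid S)=EX$, both proxies of Cui et al.\ (2025) vanish for all of them. In particular, they accept $\Sgn X_1$, whose UFM over the four values of $S$ is $1/16$. A rule is fair exactly when $P(\D=1\mid X_1)$ is orthogonal to $P_2$ and $P_3$.

If $X_2$ is uniform on $[-1,1]$, the rule $\Sgn(X_1+X_2)$ has $P(\D=1\mid X_1)=(1+X_1)/2$. It is fair and has value $3/4$.

If $X_2$ is standard normal, then $\V^*(0)=1/2$. Indeed,
\[
\int_t^1P_2=\tfrac12t(1-t^2),\qquad \int_t^1P_3=\tfrac18(1-t^2)(5t^2-1)
\]
have no common zero in $(-1,1)$, so no nonconstant threshold rule in $X_1$ is fair. A rule using both covariates has $P(\D=1\mid X_1)=\Phi(aX_1+b)$ with $a\ne0$, where $\Phi$ is the normal distribution function. Orthogonality to $P_2$ requires $\int_{-1}^1 t(1-t^2)\Phi'(at+b)\,dt=0$, which forces $b=0$. But then $\int_{-1}^1(1-t^2)(5t^2-1)\Phi'(at)\,dt<0$, because the polynomial integrates to zero, changes sign once in $|t|$, and $\Phi'(at)$ decreases in $|t|$.

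Thus an algorithm must find non-Gaussian directions even when they carry no information about $R$ or $S$. After an unknown rotation, these need not be coordinate directions.

\subsection{Conditions on the covariates}

We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Euclidean, operator, Frobenius and $L^2$ norms. The class of linear rules is affinely invariant. We therefore state the conditions for the standardized vector, with $EX=0$ and $\Cov(X)=I_p$. The constants $\sigma,L\ge1$ are known, but the distribution is not.
\begin{itemize}
\item[(C1)] $\Var f(X)\le\sigma^2E|\nabla f(X)|^2$ for every locally Lipschitz $f$.
\item[(C2)] For every unit vector $w$, the variable $w\cdot X$ has a density bounded by $L$.
\item[(C3)] There is a random matrix $\tau$, called a Stein kernel, such that $\|\tau\|\le\sigma^2$ and $E[Xf(X)]=E[\tau\nabla f(X)]$ for every polynomial $f$.
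\item[(C4)] This kernel satisfies $\Var\tr(B\tau)\le4\sigma^4\|B\|_F^2$ for every matrix $B$.
\end{itemize}
None of these conditions restricts how $S$ or $R$ depends on $X$. The next proposition collects consequences of known results.

\begin{proposition}\label{examples}
Let $X$ be standardized.
\begin{itemize}
\item[(a)] Conditions (C1)--(C4) hold if the coordinates are independent and each has a density $\rho\le L/\sqrt2$ that is positive exactly on an interval, where $\int_x^\infty y\rho(y)\,dy\le\sigma^2\rho(x)$. Uniform coordinates qualify with $\sigma^2=3/2$.
\item[(b)] Conditions (C1)--(C4) hold with $L=1$ if $X$ is strongly log-concave, meaning that its density is $e^{-|x|^2/(2\sigma^2)}$ times a log-concave function.
\item[(c)] Conditions (C1) and (C3) hold if $X$ is a $\sigma$-Lipschitz image of a standard normal vector.
\item[(d)] Conditions (C1) and (C2) hold with absolute constants if $X$ is log-concave.
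\end{itemize}
\end{proposition}

\section{Methodology}

Values and group treatment rates are combinations of quantities $E[gI(w\cdot X>t)]$, with $g$ bounded and observed. Let $\mathcal G$ be a family of $J$ such variables with values in $[-1,1]$, including the constant $1$. For every unit vector $w$, we want to have computed a vector that nearly reproduces all these quantities.

We will split $w=v+u$, where $v$ lies in a computable list and $u\cdot X$ behaves like independent Gaussian noise. For independent coordinates, such splits come from separating large and small weights (Servedio, 2007; Daskalakis et al., 2014). Our conditions provide no coordinate system, so we first learn a substitute for the maximum norm.

This section describes the method under (C1)--(C4). Fix $\eps\in(0,1/2)$ and a small $\eta>0$ depending only on $(\sigma,L,\eps)$. Put
\[
d=\lceil3000\sigma^2/\eps^2\rceil,\qquad \zeta=\eta p^{-d},\qquad \nu=\eps.
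\]
The list is built only from estimates $\widehat E[gf(X)]$, for $g\in\mathcal G$ and monomials $f$ of degree at most $2d$.

\subsection{A convex proxy for normality}

For a polynomial $h$ of degree at most $d$, let $[h]$ be its vector of coefficients. Define the symmetric matrix $\Gamma$ by $[h]^\top\Gamma[h]=Eh(X)^2$. Adding a small ridge to its estimate gives $\widehat\Gamma$ with $\Gamma+\frac12\zeta^2I\preceq\widehat\Gamma\preceq\Gamma+\zeta^2I$.

Find matrices $W_1,\dots,W_p$, each with $p$ rows and one column per monomial, such that
\begin{gather}
\sum_iW_iW_i^\top\preceq5\sigma^4I,\qquad \sum_iW_i^\top W_i\preceq5\sigma^4I,\label{sdp1}\\
\Big|\widehat E[X_if-\partial_if]-\sum_je_j^\top W_i\widehat\Gamma^{1/2}[\partial_jf]\Big|\le\zeta\label{sdp2}
\end{gather}
for every $i$ and every monomial $f$ of degree at most $d$. This is a semidefinite feasibility problem. Its solution defines the seminorm
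\[
N(z)=\Big\|\sum_iz_iW_i\Big\|.
\]
Constraint (\ref{sdp2}) makes $N$ control the error in Gaussian integration by parts. Constraint (\ref{sdp1}) gives $EN(G)\le\bar N:=C_0\sigma^2\sqrt{\log p}$ for a standard normal $G\in\R^p$, where $C_0$ is an absolute constant.

\subsection{Higher-order fairness proxies}

Define the symmetric Appell tensors $Q_j(x)$ by the power series
\begin{equation}\label{appell}
\frac{e^{u\cdot x}}{Ee^{u\cdot X}}=\sum_{j\ge0}\frac{\langle Q_j(x),u^{\otimes j}\rangle}{j!}.
\end{equation}
For a random variable $h$, put $T_j(h)=E[hQ_j(X)]$. The first of these tensors is $T_1(h)=\Cov(h,X)$. When $h$ is an attribute or its rank, $T_1(h)$ gives the linear or nonlinear proxy of Cui et al.\ (2025), up to sign, for the score $\beta\cdot X$.

Given vectors $v$ and $v_0$, consider the variables
\begin{equation}\label{hs}
h=v_0\cdot X\qquad\text{and}\qquad h=g\,(v\cdot X)^l\quad(g\in\mathcal G,\ 0\le l\le d).
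\end{equation}
View each estimate $\widehat T_j(h)$, $1\le j\le d$, as a $p^{j-1}\times p$ matrix and take a singular value decomposition. Let $\mathcal E(v,v_0)$ collect the right singular vectors whose singular values exceed $\eta$.

\subsection{Candidate decision functions}

Let $\Lambda_0$ be a large constant depending only on $(\sigma,L,\eps)$. If $p\le\Lambda_0\log(2J)$, let the list $\mathcal L$ be an $\eps^2$-net of the unit sphere. Otherwise, build $\mathcal L$ in three steps, allowing failure probability $\delta$.

\emph{Step 1 (centers).} Put $t_0=2\bar N/\nu$. Draw $\lceil2e^{t_0^2/2}\{p\log(1+2t_0)+\log(3/\delta)\}\rceil$ standard normal vectors $G$. For each, compute a center $v_0$ that minimizes $N(v_0-G/t_0)$ over $|v_0|\le1$, to accuracy $\nu$.

\emph{Step 2 (refinement).} From each center $v_0$, grow a tree of depth $\lceil4/\eta^2\rceil$. The children of a node $v$ are the vectors $v\pm\eta a$, $a\in\mathcal E(v,v_0)$, that have norm at most $3$.

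\emph{Step 3 (completion).} At each node $v$, draw uniform unit vectors $\theta$ until $N(\theta)\le4\nu$ and $|\theta\cdot a|\le\eta$ for all $a\in\mathcal E(v,v_0)$. Normalize $v+\sqrt{(1-|v|^2)_+}\,\theta$ and add it to $\mathcal L$.

\subsection{Estimation of the optimal linear rule}

Put $\pi_0=\min(\pi,1-\pi)$. Standardize the covariates on a separate sample, and apply Sections 3.1--3.3, at an accuracy proportional to $\eps$, to
\begin{equation}\label{family}
\mathcal G=\{1\}\cup\big\{\pi_0RA\pi_A^{-1}I(S\in C_l)\big\}_{l\le m}\cup\big\{I(S\in B_k\cap C_l)\big\}_{k\le M,\,l\le m}.
\end{equation}
Pair each vector in $\mathcal L$ with each intercept in a finite grid, given in Supplementary Material E. Estimate the value and UFM of these rules on a fresh sample. Let $\widehat\D_c$ have the largest estimated value among the rules with estimated UFM at most $c+\eps/2$.

\section{Theoretical results}

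We count arithmetic operations on real numbers, and $C$ denotes an absolute constant. Throughout, $\eps,\delta\in(0,1/2)$. The first theorem says that the list represents every linear score.

\begin{theorem}\label{rep}\textbf{\upshape(Representation)}
Let $X$ be standardized and satisfy (C1) and (C2). Let $\mathcal G$ be any family of $J$ observed variables with values in $[-1,1]$. There is an algorithm that uses at most $\Lambda p^\kappa\log^C(2J/\delta)$ observations and $(2J)^\Lambda p^\kappa\log^C(2/\delta)$ operations, where $\Lambda=\Lambda(\sigma,L,\eps)$, and returns a list $\mathcal L$ of unit vectors. With probability at least $1-\delta$, for every unit vector $w$ there is $\widetilde w\in\mathcal L$ with
\[
\max_{g\in\mathcal G}\ \sup_{t\in\R}\big|E[gI(w\cdot X>t)]-E[gI(\widetilde w\cdot X>t)]\big|\le\eps.
\]
The exponent can be taken as follows:
\begin{itemize}
\item[(a)] $\kappa=C\sigma^4L^2/\eps^2$ if (C3) and (C4) also hold;
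\item[(b)] $\kappa=C\sigma^4L^4/\eps^4$ if (C3) also holds;
\item[(c)] a finite $\kappa=\kappa(\sigma,L,\eps)$ in general.
\end{itemize}
\end{theorem}

Parts (b) and (c) use modified seminorms, described in Supplementary Material D. Our main result follows.

\begin{theorem}\label{main}\textbf{\upshape(Near-optimality under Demographic Parity)}
In the setting of Section 2.1, suppose that the covariates are an unknown invertible affine image of a standardized vector satisfying (C1) and (C2). There are $\Lambda$ and $\kappa$, depending only on $(\sigma,L,m,\alpha,\pi,\eps)$, and an algorithm using at most $\Lambda p^\kappa\log^C(2M/\delta)$ observations and $(2M)^\Lambda p^\kappa\log^C(2/\delta)$ operations, with the following guarantee. With probability at least $1-\delta$, simultaneously for all $c\in[0,1]$, the linear rule $\widehat\D_c$ satisfies
\[
\UFM(\widehat\D_c)\le c+\eps,\qquad \V(\widehat\D_c)\ge\V^*(c)-\eps.
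\]
One can take $\kappa=C_1/\eps^2$ under (C1)--(C4), and $\kappa=C_1/\eps^4$ under (C1)--(C3), where $C_1=C_1(\sigma,L,m,\alpha,\pi)$.
\end{theorem}

Both inequalities concern the population value and the actual treatment rates. No approximation term from a proxy or surrogate loss remains. Taking $c=1$ and $R=I(A=Y)$ for a label $Y$ gives unconstrained classification. There the theorem attains the exponent of $p$ asked for by Diakonikolas et al.\ (2021a), for all strongly log-concave covariates, although with a larger dimension-free factor.

We next show that this exponent cannot be improved. A statistical query algorithm sees the distribution only by asking for expectations of $[-1,1]$-valued functions of $(X,S,A,R)$. Each answer may be wrong by up to a stated tolerance. For standardized covariates our method is of this type, once the monomials are truncated and rescaled. Under (C1)--(C4) and for fixed $\eps$, it needs tolerance $p^{-O(1/\eps^2)}$.

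\begin{theorem}\label{lower}\textbf{\upshape(Lower Bound)}
Let $X$ be standard normal, $\pi=1/2$ and $R=I(A=\Sgn X_1)$. Let $S$ take the values $-1,0,1$, which are the protected groups, with probabilities $1/4,1/2,1/4$. Only the law of $S$ given $X$ is unknown. Consider the rules $\Sgn(\beta\cdot X+\gamma S+\beta_0)$.

There is an absolute $c_0>0$ such that, for every sufficiently small $\eps$ and all $p\ge p_0(\eps)$, the following holds. No algorithm making at most $\exp(p^{1/4})$ queries of tolerance at least $p^{-c_0/\eps^2}$ can guarantee, with probability $1/2$ for every such law, a rule with $\UFM\le\eps$ and $\V\ge\V^*(0)-\eps$.
\end{theorem}

Here the unconstrained optimum is the known rule $\Sgn X_1$, so the difficulty comes entirely from parity.

\section{Concluding remarks}

Under (C1) and (C2), the non-convexity of demographic parity does not prevent polynomial-time optimization over linear rules at a fixed additive accuracy. Under (C1)--(C4), the exponent of the dimension is of order $1/\eps^2$, which is optimal for statistical query algorithms.

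Several limits remain. Parity is met up to $\eps$, not exactly. The refinement tree contributes a factor that is doubly exponential in a power of $1/\eps$ even in case (a), and we make no claim of practical speed. Discrete covariates violate (C2), and mixtures of groups with very different covariance matrices can have a large constant in (C1). It would be useful to reduce the dimension-free factor, to treat such mixtures, and to find the best exponent for general log-concave covariates.

\appendix
\section*{Supplementary material}

In Sections A--D, $\Lambda$ denotes constants that depend only on $(\sigma,L,\eps)$. They do not depend on $p$, $J$ or $\eta\in(0,1)$. The value of $\eta$ is chosen at the end of Section C.

Condition (C1) implies $Ee^{|y\cdot X|/\sigma}\le6$ for unit $y$ (Bobkov and Ledoux, 1997). Hence monomials of degree at most $2d$ have second moments at most $\Lambda$. With probability $1-\delta/3$, median-of-means estimates of all required moments are accurate to $\eta^2/(\Lambda p^{Cd})$, using $\Lambda\eta^{-4}p^{O(d)}\log(2J/\delta)$ observations. We work on this event.

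The entries of $T_j(h)$ are polynomials in these moments and in $v,v_0$. We may therefore assume three things: $\widehat\Gamma$ is as in Section 3.1; the estimate in (\ref{sdp2}) has error at most $\zeta/2$; and $\|\widehat T_j(h)-T_j(h)\|_F\le\eta$ for all $h$ in (\ref{hs}), uniformly over $|v|,|v_0|\le3$.

\section{Properties of the convex proxy}

For a univariate polynomial $q$, let $|q|_1$ be the sum of the absolute values of its coefficients. Define
\[
\Delta(z,y,q)=E[(z\cdot X)q(y\cdot X)]-(z\cdot y)Eq'(y\cdot X).
\]

\begin{lemma}\label{proxy}
Under (C3) and (C4), problem (\ref{sdp1})--(\ref{sdp2}) is feasible. Every solution satisfies $EN(G)\le C_0\sigma^2\sqrt{\log p}$. Moreover, for unit $y$ and $\deg q\le d$,
\begin{equation}\label{stein}
|\Delta(z,y,q)|\le N(z)\big\{\|q'(y\cdot X)\|_2+\eta d|q|_1\big\}+2\eta|z||q|_1.
\end{equation}
\end{lemma}

\begin{proof}
Linear functions in (C3) give $E\tau=I$. Let $\phi$ be $\widehat\Gamma^{-1/2}$ times the vector of monomials evaluated at $X$. Then $E\phi\phi^\top\preceq I$. Let the $j$th row of $W_i$ be $E[(\tau-I)_{ij}\phi^\top]$. By (C3),
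\[
E[X_if-\partial_if]=\sum_jE[(\tau-I)_{ij}\partial_jf]=\sum_je_j^\top W_i\widehat\Gamma^{1/2}[\partial_jf].
\]
Thus (\ref{sdp2}) holds with $\zeta/2$. Since $|E\xi\phi|\le\|\xi\|_2$ for every scalar variable $\xi$,
\[
\sum_i|W_i^\top y|^2\le E|(\tau-I)y|^2\le E|\tau y|^2\le\sigma^4|y|^2.
\]
For a vector $a$, duality, the Cauchy--Schwarz inequality and (C4) give
\begin{equation}\label{second}
\sum_i|W_ia|^2=\big\|E[(a\cdot\phi)(\tau-I)]\big\|_F^2\le4\sigma^4|a|^2.
\end{equation}
This proves feasibility with slack. The feasible set is bounded and contains a ball of radius $\eta/(\Lambda p^{O(d)})$, so the ellipsoid method finds a solution in time polynomial in the problem size and $\log(\Lambda/\eta)$.

Now take any solution. The noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991) states, for Schatten norms of order $2k$, that
\[
E\Big\|\sum_iG_iW_i\Big\|_{S_{2k}}\le C\sqrt k\,\max\Big\{\Big\|\Big(\sum_iW_iW_i^\top\Big)^{1/2}\Big\|_{S_{2k}},\Big\|\Big(\sum_iW_i^\top W_i\Big)^{1/2}\Big\|_{S_{2k}}\Big\}.
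\]
Both sums have operator norm at most $5\sigma^4$. They have the same trace, which is at most $5\sigma^4p$. So the maximum is at most $\sqrt5\sigma^2p^{1/(2k)}$. Taking $k=\lceil\log p\rceil$ bounds $EN(G)$. Notice that the number of columns does not enter.

Finally, the coefficients of $f(x)=q(y\cdot x)$ have absolute sum at most $p^{d/2}|q|_1$. Summing (\ref{sdp2}) over its monomials and over $i$ gives
\[
\Big|\Delta(z,y,q)-y^\top\Big(\sum_iz_iW_i\Big)\widehat\Gamma^{1/2}[q'(y\cdot x)]\Big|\le2\zeta p^{(d+1)/2}|z||q|_1.
\]
Also $|\widehat\Gamma^{1/2}[q'(y\cdot x)]|\le\|q'(y\cdot X)\|_2+\zeta p^{d/2}d|q|_1$. As $\zeta=\eta p^{-d}$, these bounds prove (\ref{stein}).
\end{proof}

The next lemma is an algorithmic form of the Gaussian shift proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991, Chapter 3). Related uses of Gaussian width and random contractions appear in Eldan (2018) and Ma et al.\ (2016).

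\begin{lemma}\label{centers}
Let $N$ be a seminorm with $EN(G)\le\bar N$. With probability at least $1-\delta/3$, every unit vector $w$ has a center from Step 1 with $N(w-v_0)\le4\nu$.
\end{lemma}

\begin{proof}
The symmetric set $\mathcal K=\{N\le2\bar N\}$ has Gaussian measure at least $1/2$. For a fixed unit vector $w'$,
\[
P(G-t_0w'\in\mathcal K)=e^{-t_0^2/2}E[\cosh(t_0w'\cdot G)I(G\in\mathcal K)]\ge\tfrac12e^{-t_0^2/2}.
\]
On this event $N(w'-G/t_0)\le\nu$. Hence $N(v_0-G/t_0)\le2\nu$ and $N(w'-v_0)\le3\nu$. Apply a union bound over a $1/t_0$-net of the sphere with at most $(1+2t_0)^p$ points. Jensen's inequality gives $N(z)\le2\bar N|z|$, so passing from the net to $w$ costs at most $\nu$.
\end{proof}

\section{Properties of the higher-order proxies}

Say that $u$ is \emph{decoupled} from $h$ if $|\Cov\{h,(u\cdot X)^k\}|\le\Lambda\eta$ for $1\le k\le d$. The following lemma adapts the influence subspace of Diakonikolas et al.\ (2021a) to non-Gaussian covariates. Appell tensors are also used together with the Poincar\'e inequality by Balasubramanian and Kasiviswanathan (2026).

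\begin{lemma}\label{decouple}
Assume (C1) and $|v|,|v_0|\le3$. Then $\mathcal E(v,v_0)$ has at most $\Lambda J/\eta^2$ elements. If $|u|\le2$ and $|u\cdot a|\le\eta$ for all $a\in\mathcal E(v,v_0)$, then $u$ is decoupled from every $h$ in (\ref{hs}).
\end{lemma}

\begin{proof}
Let $B$ be a symmetric tensor of order $j\ge1$. By (\ref{appell}),
\[
E\langle Q_j(X),B\rangle=0,\qquad \partial_i\langle Q_j,B\rangle=j\langle Q_{j-1},B(e_i,\cdot)\rangle.
\]
Induction with (C1) gives $\|\langle Q_j(X),B\rangle\|_2\le j!\sigma^j\|B\|_F$. By duality,
\begin{equation}\label{hsbound}
\|T_j(h)\|_F\le j!\sigma^j\|h\|_2.
\end{equation}
Thus $\|\widehat T_j(h)\|_F\le\Lambda$, and at most $\Lambda/\eta^2$ singular values of this matrix exceed $\eta$. Splitting the singular values at $\eta$ gives
\[
|\widehat T_j(h)u|^2\le\eta^2\|\widehat T_j(h)\|_F^2+\eta^2|u|^2.
\]
Therefore $|\langle T_j(h),u^{\otimes j}\rangle|\le\Lambda\eta$. Multiplying (\ref{appell}) by $Ee^{u\cdot X}$ and comparing coefficients yields
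\begin{equation}\label{expand}
\Cov\{h,(u\cdot X)^k\}=\sum_{j=1}^k\binom kjE[(u\cdot X)^{k-j}]\,\langle T_j(h),u^{\otimes j}\rangle,
\end{equation}
which completes the proof.
\end{proof}

\section{Proof of Theorem \ref{rep}(a)}

\emph{Smoothing.} Let $\xi$ have density proportional to $\{\sin(x/4)/x\}^4$. Its characteristic function is supported in $[-1,1]$, and $E|\xi|<\infty$. Put $H(x)=P(\eps\xi<x)$. Fourier inversion gives $\|H^{(k)}\|_\infty\le\eps^{-k}$. By (C2), for unit $w$,
\begin{equation}\label{smooth}
E|H(w\cdot X-t)-I(w\cdot X>t)|\le L\eps E|\xi|.
\end{equation}

\emph{Polynomial approximation.} Let $\mathcal F$ consist of the smooth $f$ with $\|f^{(k)}\|_\infty\le(2/\eps)^{k+1}$ for all $k\ge0$. Let $\Xi$ be any sum of two variables distributed as $v\cdot X$ and $u\cdot X$, where $|v|+|u|\le5$. For unit $y$, (C3) gives
\[
E(y\cdot X)^{2k}\le(2k-1)\sigma^2E(y\cdot X)^{2k-2}.
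\]
Hence $\|\Xi^k\|_2\le(5\sigma\sqrt k)^k$. The Taylor polynomial $q$ of degree $d$ at zero of any $f\in\mathcal F$ therefore satisfies
\begin{equation}\label{taylor}
|q|_1\le\Lambda,\qquad \|f^{(j)}(\Xi)-q^{(j)}(\Xi)\|_2\le\eps^2\quad(j=0,1,2).
\end{equation}
Indeed, with $k=d+1-j$, the norm is at most $(2/\eps)^{j+1}\{10e\sigma/(\eps\sqrt k)\}^k\le8\eps^{-3}2^{-k}\le\eps^2$.

\begin{lemma}\label{compare}
Let $|v|\le3$, $|u|\le2$ and $|v|+|u|\ge1$. Suppose that $u=z+z'$ with $|z|\le2$ and $N(z)\le4\nu$. Suppose also that $u$ is decoupled from $z'\cdot X$ and from all $g(v\cdot X)^l$, $g\in\mathcal G$, $0\le l\le d$. Then, for all $g\in\mathcal G$ and $t\in\R$,
\[
\big|E[gH(v\cdot X+u\cdot X-t)]-E[gH(v\cdot X+|u|Z-t)]\big|\le CL\eps+\Lambda\eta,
\]
where $Z$ is an independent standard normal variable.
\end{lemma}

\begin{proof}
Put $r=|u|$, $V=v\cdot X$ and $U=u\cdot X$. If $r\le\eps^2$, the claim follows because $H$ is $1/\eps$-Lipschitz. Assume that $r>\eps^2$.

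First replace $U$ by a copy $U'$ independent of everything else. Let $q_0$ approximate $H(\cdot-t)$ as in (\ref{taylor}). The difference $E[gq_0(V+U)]-E[gq_0(V+U')]$ is a combination of the covariances $\Cov(gV^l,U^k)$, with coefficients bounded by $\Lambda$. Consequently,
\begin{equation}\label{factor}
|E[gH(V+U-t)]-E\psi(Y)|\le2\eps^2+\Lambda\eta,
\end{equation}
where $y=u/r$, $Y=y\cdot X$ and $\psi(x)=E[gH(V+rx-t)]$. We have $\|\psi^{(k)}\|_\infty\le(r/\eps)^k$ for $k\ge0$. Since $H'$ is a probability density, (C2) also gives $\|\psi'\|_\infty\le rL/|v|$.

It remains to compare $E\psi(Y)$ with $E\psi(Z)$. The bounded solution of Stein's equation $xf(x)-f'(x)=\psi(x)-E\psi(Z)$ is
\[
f(x)=\int_0^1E\psi'\big(\lambda x+\sqrt{1-\lambda^2}Z\big)\,d\lambda.
\]
This formula shows that $f\in\mathcal F$. The standard bounds (Chen et al., 2011, Lemma 2.4) give
\begin{equation}\label{factors}
\|f'\|_\infty\le\min\{4\|\psi\|_\infty,\|\psi'\|_\infty\},\qquad \|f''\|_\infty\le2\|\psi'\|_\infty.
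\end{equation}
Since $\max(r,|v|)\ge1/2$, we obtain $\|f'\|_\infty/r\le\min(4/r,L/|v|)\le8L$.

Let $q$ approximate $f$ as in (\ref{taylor}). Then
\[
|E\psi(Y)-E\psi(Z)|=|E[Yf(Y)-f'(Y)]|\le|\Delta(y,y,q)|+2\eps^2.
\]
By linearity, $r\Delta(y,y,q)=\Delta(z,y,q)+\Delta(z',y,q)$. The second term equals
\[
\Cov\{z'\cdot X,q(U/r)\}-r^{-1}\Cov(z'\cdot X,U)\,Eq'(Y).
\]
It is at most $\Lambda\eta$ in absolute value, by decoupling and $r>\eps^2$. Applying (\ref{stein}) to the first term gives
\begin{equation}\label{key}
|\Delta(y,y,q)|\le\frac{4\nu}r\big(\|f'\|_\infty+\eps^2\big)+\Lambda\eta\le36L\eps+\Lambda\eta.
\end{equation}
Together with (\ref{factor}), this proves the lemma.
\end{proof}

\emph{Finding a representative.} If $\mathcal L$ is an $\eps^2$-net, then (\ref{smooth}) and the Lipschitz bound on $H$ give accuracy $CL\eps$. The net has $(C/\eps^2)^p$ points, which is a fixed power of $2J$ because $p\le\Lambda_0\log(2J)$.

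Otherwise, fix a unit vector $w$ and take its center $v_0$ from Lemma \ref{centers}. We descend its tree by an energy argument of the kind used by Frieze and Kannan (1999). Suppose that at a node $v$ some $a\in\mathcal E(v,v_0)$ has $|(w-v)\cdot a|>\eta$. Then one of $v\pm\eta a$ reduces $|w-v|^2$ by more than $\eta^2$. Initially $|w-v_0|^2\le4$, so all these vectors have norm at most $3$, and the descent stops within the tree.

At the final node put $u=w-v$. By Lemma \ref{decouple}, $u$ is decoupled from all variables in (\ref{hs}). These include $v\cdot X$ and $v_0\cdot X$. Lemma \ref{compare} therefore applies to $(v,u)$, with $z=w-v_0$ and $z'=v_0-v$.

Let $\widetilde u=\sqrt{(1-|v|^2)_+}\,\theta$ be the completion at this node, and let $\widetilde w\in\mathcal L$ be the normalization of $v+\widetilde u$. Lemmas \ref{decouple} and \ref{compare} also apply to $(v,\widetilde u)$, with $z=\widetilde u$ and $z'=0$.

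Decoupling from $v\cdot X$ gives $|v\cdot u|+|v\cdot\widetilde u|\le\Lambda\eta$. Since $|v+u|=1$, it follows that
\[
\big||u|-|\widetilde u|\big|\le\Lambda\sqrt\eta,\qquad |\widetilde w-(v+\widetilde u)|\le\Lambda\eta.
\]
Combine the two applications of Lemma \ref{compare}, the Lipschitz bound on $H$, and (\ref{smooth}). For all $g$ and $t$ we obtain
\[
|E[gI(w\cdot X>t)]-E[gI(\widetilde w\cdot X>t)]|\le CL\eps+\Lambda\sqrt\eta.
\]
Now fix $\eta$ so that the last term is at most $\eps$.

\emph{Running time.} In Step 3, $P(|\theta\cdot a|>\eta)\le2e^{-p\eta^2/2}$ and $EN(\theta)\le2\bar N/\sqrt p$. If $\Lambda_0$ is large enough, Lemma \ref{decouple} and Markov's inequality show that each draw succeeds with probability at least $1/2$. With probability $1-\delta/3$, every node then needs only logarithmically many draws in the number of nodes and $1/\delta$.

Each tree has at most $(\Lambda J/\eta^2)^{\lceil4/\eta^2\rceil+1}$ nodes, which is a fixed power of $2J$. All matrices and convex programs have size $p^{O(d)}$. Up to a factor $\Lambda p^2\log(3/\delta)$, the number of centers is
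\[
e^{t_0^2/2}=p^{2C_0^2\sigma^4/\nu^2}.
\]
The total exponent of $p$ is thus $O(\sigma^4/\eps^2)$. Replacing $\eps$ by $\eps/(CL)$ proves part (a). \qed

\section{Proof of Theorem \ref{rep}(b) and (c)}

\emph{Part (b).} Condition (C4) was used only in (\ref{second}). Redefine $\Gamma$ by $[h]^\top\Gamma[h]=2Eh^2+E|\nabla h|^2$. Applying (C3) to $x_jh(x)$ gives
\[
E[h(\tau-I)]=E[h(XX^\top-I)]-E[(\tau\nabla h)X^\top].
\]
By (C1), $\Var(X^\top BX)\le4\sigma^2\|B\|_F^2$. So the first term has Frobenius norm at most $2\sigma\|h\|_2$. By Bessel's inequality, the second has Frobenius norm at most $\sigma^2\|\nabla h\|_2$. The sum is at most $2\sigma^2([h]^\top\Gamma[h])^{1/2}$, which proves (\ref{second}).

Lemma \ref{proxy} now holds with $2\|q'(y\cdot X)\|_2+\|q''(y\cdot X)\|_2$ in place of $\|q'(y\cdot X)\|_2$. By (\ref{factors}), $\|f''\|_\infty/r\le2/\eps$. The bound in (\ref{key}) becomes $C\nu(L+1/\eps)+\Lambda\eta$. Take $\nu=\eps^2$. The rest of Section C is unchanged and gives the stated exponent.

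\emph{Part (c).} We need replacements for (\ref{taylor}) and Lemma \ref{proxy}.

Put $a=1/(10\sigma)$. The exponential moment bound and convexity give $Ee^{2a|\Xi|}\le6$. By Bernstein's weighted approximation theorem (see Lubinsky, 2007), polynomials approximate every bounded continuous function in the norm $\sup_x e^{-a|x|}|f(x)|$. The set $\{f':f\in\mathcal F\}$ is totally bounded in this norm, by the Arzel\`a--Ascoli theorem. Hence finitely many polynomials approximate all its members to any prescribed accuracy. Integrating them with $q(0)=f(0)$ proves (\ref{taylor}) for $j=0,1$, with some $d=d(\sigma,\eps)$.

Next define
\[
N(z)=\sum_{j=2}^d\Big\|\sum_iz_i\widehat T_j(X_i)\Big\|,
\]
with each tensor viewed as a $p\times p^{j-1}$ matrix. We may assume that the total Frobenius error of these estimates is at most $\eta$. In (\ref{expand}) with $h=z\cdot X$ and $u=y$, the term $j=1$ is $k(z\cdot y)E(y\cdot X)^{k-1}$. This is the term subtracted in $\Delta$. Therefore
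\begin{equation}\label{crude}
|\Delta(z,y,q)|\le\Lambda|q|_1\{N(z)+\eta|z|\}.
\end{equation}

To bound $EN(G)$, note that $T_j(z\cdot X)=K_{j+1}(z,\cdot)$, where $K_j$ is the symmetric cumulant tensor of order $j$. By duality, the two matrix sums in the Khintchine inequality have norm at most $\Lambda$ if
\[
\|K_{j+1}(z,\cdot)\|_F\le\Lambda|z|,\qquad \|K_{j+1}(B,\cdot)\|_F\le\Lambda\|B\|_F,
\]
where the matrix $B$ is contracted with two slots. The first bound is (\ref{hsbound}). It says that the linear maps $F_j:z\mapsto T_j(z\cdot X)$ have norm at most $\Lambda$.

For the second bound, put $\mu(u)=Ee^{u\cdot X}$ and expand the identity
\[
\nabla^2\log\mu=\nabla^2\mu/\mu-(\nabla\log\mu)(\nabla\log\mu)^\top.
\]
With $\operatorname{Sym}$ denoting symmetrization, this gives, for $l\ge1$,
\[
K_{l+2}(B,\cdot)=T_l(X^\top BX)-\sum_{i=1}^{l-1}\binom li\operatorname{Sym}(F_iBF_{l-i}^\top).
\]
The tensor $T_l$ is unchanged by centering its argument. So (\ref{hsbound}) and the variance bound in part (b), which needs only (C1), control the first term. Each other term has norm at most $\binom li\|F_i\|\|B\|_F\|F_{l-i}\|$.

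As in Lemma \ref{proxy}, we conclude that $EN(G)\le\bar N:=\Lambda\sqrt{\log p}$. By (\ref{crude}), the left side of (\ref{key}) is at most $\Lambda(\nu+\eta)$. Choose $\nu=\nu(\sigma,L,\eps)$ so that $\Lambda\nu\le\eps$. The rest of Section C applies and gives a finite exponent. \qed

\section{Proof of Theorem \ref{main}}

First suppose that $X$ is standardized. Apply Theorem \ref{rep} to (\ref{family}) with accuracy $\eps_1=\alpha\pi_0\eps/(100m)$ and failure probability $\delta/3$.

Partition $[-\eps_1^{-1/2},\eps_1^{-1/2}]$ into intervals of length at most $\eps_1/L$, and add the two remaining rays. By (C2) and Chebyshev's inequality, each piece has probability at most $\eps_1$ under every unit projection of $X$. Products of these pieces partition $\R^m$ into boxes. Identify $\mathcal B$ with a subspace of $\R^m$, and choose one point from each box that meets it. This is the intercept grid. Its size does not depend on $p$ or $M$.

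Any linear rule with $\beta\ne0$ can be rescaled so that $|\beta|=1$. A rule with $\beta=0$ is a limit in probability of such rules: lower its intercept by a small constant, and then let the intercept's scale grow. For $|\beta|=1$, replace $\beta$ by its representative in $\mathcal L$, and replace $b$ by the grid point in the same box. On each cell, every relevant expectation changes by at most $2\eps_1$. By (\ref{value}), the value changes by at most $2m\eps_1/\pi_0$. Each group rate changes by at most $2m\eps_1/\alpha$. Hence every linear rule has a candidate within $\eps/8$ in both value and UFM.

For an unknown affine image of $X$, empirical standardization produces $X'=O\widehat\Sigma^{-1/2}(X-\bar X)$. Here $\bar X$ and $\widehat\Sigma$ are the sample mean and covariance of the standardized vector, and $O$ is orthogonal. Condition on this separate sample. The vector $OX$ satisfies the same conditions as $X$. By the exponential tail bound, $|\bar X|+\|\widehat\Sigma-I\|\le\omega$ with probability $1-\delta/3$ at a sample size polynomial in $p$, $1/\omega$ and $\log(1/\delta)$.

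Take $\omega=1/(\Lambda p^{O(d)})$. Moment estimates computed from $X'$ are then sufficiently accurate estimates for $OX$, so the list is valid for $OX$. By (C2), using $X'$ in place of $OX$ changes any candidate with probability at most $\eps_1$. Thus every linear rule still has a candidate within $\eps/4$ in value and UFM.

Finally, apply Hoeffding's inequality and a union bound on the fresh sample. With probability $1-\delta/3$, all candidate values and UFMs are estimated to within $\eps/4$. If $\UFM(\D)\le c$, the candidate for $\D$ passes the threshold $c+\eps/2$. Constant rules have UFM zero, so some candidate always passes. The selected rule therefore has UFM at most $c+3\eps/4$ and value at least $\V(\D)-3\eps/4$. Taking the supremum over $\D$ proves the theorem. \qed

\section{Proof of Theorem \ref{lower}}

We use the hidden direction method and the following fact from Diakonikolas et al.\ (2021b), which combines their duality result with Ganzburg's bound for the sign function. For small $\eps$, there is $h:\R\to[-1,1]$ with $E[h(Z)\Sgn Z]\ge40\eps$ that is orthogonal, under the standard normal law, to all polynomials of degree below $k$. Here $k\ge c_1/\eps^2$ for an absolute $c_1>0$.

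For a unit vector $v\perp e_1$, put $\rho_v(x)=\{\Sgn x_1-h(v\cdot x)\}/4$. Also put $\rho_0(x)=(\Sgn x_1)/4$. Each choice of $\rho$ defines a law, denoted by $P_v$ or $P_0$, through
\[
P(S=0\mid X)=\frac{1+\rho(X)}2,\qquad P(S=1\mid X)=P(S=-1\mid X)=\frac{1-\rho(X)}4.
\]
Since $E\rho=0$, the group probabilities are as required. Every rule has value $P(\D=\Sgn X_1)=\frac12+E[\Sgn(X_1)I(\D=1)]$.

\emph{Under $P_v$ there is a useful fair rule.} For $0\le\theta\le\pi/2$, where $\pi$ now denotes the circle constant, let $I_\theta=I(X_1\sin\theta+v\cdot X\cos\theta>0)$. This attribute-blind rule has value $1/2+\theta/\pi$. It is fair exactly when
\[
4E[\rho_vI_\theta]=\theta/\pi-E[h(v\cdot X)I_\theta]=0.
\]
This expression is continuous, negative at $0$ and positive at $\pi/2$. So it has a zero $\theta^*$. Since $E[h(v\cdot X)I_\theta]\ge20\eps-\theta/\pi$, we have $\theta^*/\pi\ge10\eps$. Hence $\V^*(0)\ge1/2+10\eps$ under $P_v$.

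\emph{Under $P_0$ there is none.} Take a linear rule with UFM equal to $\lambda$, and let $\chi_s(x)=I\{\D(x,s)=1\}$. By linearity in $s$, the three sets $\{\chi_s=1\}$ are nested, with $s=0$ in the middle. Given $S=\pm1$, the density of $X$ relative to the normal law is $1-\rho_0\ge1/2$. Thus $P(\chi_1\ne\chi_{-1})\le2\lambda$.

Moreover, $E[(1-\rho_0)\chi_0]$ lies between the rates of the groups $\pm1$, while $E[(1+\rho_0)\chi_0]$ is the rate of group $0$. Therefore $2E[\rho_0\chi_0]\le\lambda$, that is, $E[\Sgn(X_1)\chi_0]\le2\lambda$. Together these bounds give
\begin{equation}\label{null}
\V(\D)\le\tfrac12+4\UFM(\D)\qquad\text{under }P_0.
\end{equation}

\emph{Queries do not distinguish the laws.} Choose $\exp(c_2\sqrt p)$ unit vectors in $e_1^\perp$ with pairwise inner products at most $p^{-1/4}$ in absolute value. Random vectors show that this is possible for an absolute $c_2>0$. For distinct members $v,v'$, the Hermite expansion gives $|E[h(v\cdot X)h(v'\cdot X)]|\le p^{-k/4}$.

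The expectations of a query under $P_v$ and $P_0$ differ by $E[h(v\cdot X)\widetilde q(X)]$, where $|\widetilde q|\le1$ and $\widetilde q$ does not depend on $v$. Put $\omega=\sqrt2p^{-k/8}$. If this difference exceeds $\omega$ in absolute value for $n_0$ vectors, the Cauchy--Schwarz inequality gives
\[
n_0\omega\le(n_0+n_0^2p^{-k/4})^{1/2}.
\]
Hence $n_0\le p^{k/4}$. Take $c_0=c_1/16$ and $p$ large, so that $\omega\le\min(p^{-c_0/\eps^2},\eps/8)$.

Let the oracle return the $P_0$ expectation whenever the tolerance allows it. Fix the algorithm's random seed and run it on the $P_0$ answers. Append four queries for its output $\D$, namely $I(\D=\Sgn X_1)$ and $I(\D=1,S=s)$ for the three values of $s$. For all but $(e^{p^{1/4}}+4)p^{k/4}$ vectors $v$, all query expectations agree to within $\omega$. For those $v$, the algorithm returns the same rule under $P_v$.

If this rule met the guarantee under such a $P_v$, then under $P_0$ it would have
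\[
\UFM(\D)\le\eps+8\omega\le2\eps,\qquad \V(\D)\ge\tfrac12+9\eps-\omega>\tfrac12+8\eps.
\]
This contradicts (\ref{null}). The success probability, averaged over $v$ and the seed, therefore tends to zero. \qed

\section{Proof of Proposition \ref{examples}}

(a) Take $\tau$ diagonal, with entries $\tau_i(X_i)$, where $\tau_i(x)=\rho_i(x)^{-1}\int_x^\infty y\rho_i(y)\,dy\in[0,\sigma^2]$. Integration by parts gives (C3), and independence gives (C4). The inequality $\Var f(X_i)\le E[\tau_if'(X_i)^2]$ (see Saumard, 2019) tensorizes to give (C1). A unit combination of independent variables with densities at most $L/\sqrt2$ has density at most $L$ (Rudelson and Vershynin, 2015). For a standardized uniform variable, $\tau_i(x)=(3-x^2)/2$.

(b) The Brascamp--Lieb inequality gives (C1). A log-concave variable of variance one has density at most one (Lov\'asz and Vempala, 2007), which gives (C2).

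For the kernel, first take a centered strongly log-concave law supported on a ball, with a potential that is smooth up to the boundary. It is the image of a density $e^{-\varphi}$ under $\nabla\varphi$, for a smooth convex $\varphi$ (see Klartag, 2014). Fathi (2019) shows that $\tau=\nabla^2\varphi$ is a Stein kernel with $0\preceq\tau\preceq\sigma^2I$.

Klartag and Kolesnikov (2015) show that the Hessian of a smooth optimal transport potential between log-concave laws satisfies a Poincar\'e inequality with constant $4$, in the metric $\|B\|_\tau^2=\tr(\tau^{-1}B\tau^{-1}B)$ on positive definite matrices. For symmetric $B$, applying it to $\tau\mapsto\tr(B\tau)$ gives
\[
\Var\tr(B\tau)\le4E\tr(B\tau B\tau)\le4\sigma^4\|B\|_F^2.
\]
A general $B$ can be replaced by its symmetric part.

For general $X$, condition $X+G/k$ on the ball of radius $k$ and center it. These laws have the required regularity and parameter $\sigma^2+k^{-2}$. They converge to the law of $X$ with all moments. Their kernels are uniformly bounded, so the vectors and kernels converge jointly in law along a subsequence. Conditions (C3) and (C4) pass to the limit.

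(c) Write $X=F(G)$. The Gaussian Poincar\'e inequality gives (C1). The Gaussian covariance identity gives (C3) with
\[
\tau=\int_0^1DF\big(\lambda G+\sqrt{1-\lambda^2}G'\big)\,DF(G)^\top d\lambda,
\]
where $G'$ is an independent copy of $G$.

(d) Condition (C2) follows as in (b). Condition (C1) with an absolute constant is the Kannan--Lov\'asz--Simonovits conjecture, for which see the proofs in Bizeul et al.\ (2026) and Balasubramanian and Kasiviswanathan (2026). Only this part of the proposition relies on that result. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agarwal, A., A. Beygelzimer, M. Dud\'ik, J. Langford, and H. Wallach (2018). A reductions approach to fair classification. \emph{ICML}.

Balasubramanian, K. and S. Kasiviswanathan (2026). A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728.

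Bizeul, P., B. Klartag, and J. Lehec (2026). Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.

Bobkov, S. and M. Ledoux (1997). Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. \emph{Probab. Theory Related Fields} 107.

Chen, L. H. Y., L. Goldstein, and Q.-M. Shao (2011). \emph{Normal Approximation by Stein's Method}. Springer.

Cui, W., W. Su, X. Yan, D. Zeng, and X. Zhao (2025). Demographic parity-aware individualized treatment rules. arXiv:2504.19914.

Daskalakis, C., A. De, I. Diakonikolas, A. Moitra, and R. Servedio (2014). A polynomial-time approximation scheme for fault-tolerant distributed storage. \emph{SODA}.

Diakonikolas, I., D. Kane, V. Kontonis, C. Tzamos, and N. Zarifis (2021a). Agnostic proper learning of halfspaces under Gaussian marginals. \emph{COLT}. arXiv:2102.05629.

Diakonikolas, I., D. Kane, T. Pittas, and N. Zarifis (2021b). The optimality of polynomial regression for agnostic learning under Gaussian marginals. \emph{COLT}. arXiv:2102.04401.

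Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.} 28.

Fathi, M. (2019). Stein kernels and moment maps. \emph{Ann. Probab.} 47.

Frieze, A. and R. Kannan (1999). Quick approximation to matrices and applications. \emph{Combinatorica} 19.

Guruswami, V. and P. Raghavendra (2009). Hardness of learning halfspaces with noise. \emph{SIAM J. Comput.} 39.

Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86.

Klartag, B. (2014). Logarithmically-concave moment measures I. In \emph{Geometric Aspects of Functional Analysis}. Springer.

Klartag, B. and A. Kolesnikov (2015). Eigenvalue distribution of optimal transportation. \emph{Anal. PDE} 8.

Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.

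Lohaus, M., M. Perrot, and U. von Luxburg (2020). Too relaxed to be fair. \emph{ICML}.

Lov\'asz, L. and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30.

Lubinsky, D. (2007). A survey of weighted polynomial approximation with exponential weights. \emph{Surv. Approx. Theory} 3.

Lust-Piquard, F. and G. Pisier (1991). Non commutative Khintchine and Paley inequalities. \emph{Ark. Mat.} 29.

Ma, T., J. Shi, and D. Steurer (2016). Polynomial-time tensor decompositions with sum-of-squares. \emph{FOCS}.

Olfat, M. and A. Aswani (2018). Spectral algorithms for computing fair support vector machines. \emph{AISTATS}.

Rudelson, M. and R. Vershynin (2015). Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.}

Saumard, A. (2019). Weighted Poincar\'e inequalities, concentration inequalities and tail bounds related to Stein kernels in dimension one. \emph{Bernoulli} 25.

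Servedio, R. (2007). Every linear threshold function has a low-weight approximator. \emph{Comput. Complexity} 16.

Song, C., Y. Yang, X. Chang, X. Lu, and Y. Liu (2026). Surrogate losses for fairness-aware classification: Fisher consistency and calibration. arXiv:2611.01613.

Tikhonov, S. and A. Vasilyan (2026). Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594.

Viviano, D. and J. Bradic (2024). Fair policy targeting. \emph{J. Amer. Statist. Assoc.} 119.

Zafar, M. B., I. Valera, M. Gomez Rodriguez, and K. Gummadi (2017). Fairness constraints: Mechanisms for fair classification. \emph{AISTATS}.

Zeng, X., G. Cheng, and E. Dobriban (2024). Minimax optimal fair classification with bounded demographic disparity. arXiv:2403.18216.

Zhao, Y., D. Zeng, A. J. Rush, and M. Kosorok (2012). Estimating individualized treatment rules using outcome weighted learning. \emph{J. Amer. Statist. Assoc.} 107.

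Zheng, Z. (2026). Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344.

\endgroup
\end{document}
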